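# Case-Specific Smoothing Adapts to Cellwise Margins on an Unknown Dyadic Partition Without Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bandwidth that depends on the observation to be classified is a function, and it has to be learned. We determine what this costs when the function is constant on the cells of an unknown dyadic partition. Given candidate classifiers trained on separate data, and $n$ i.i.d. observations from any $J$-class distribution, we construct a randomized classifier with no parameter to tune. Its expected error exceeds that of every cellwise choice of candidates by at most a sum of one term per cell, times a constant depending only on $J$ and the dimension. Each term adapts to the mass, margin and approximation error of its own cell. For nonatomic marginals and equally weighted candidates, this sum is the order of the minimax regret even when the partition is revealed. A factor $\log n$ becomes unavoidable if the cuts are arbitrary, if the rule sees only labeled distances to the query, or if observations must be predicted sequentially in an arbitrary order.**

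***Index Terms*—Aggregation, bandwidth, dyadic partition, kernel discriminant analysis, margin, minimax regret, oracle inequality.**

## I. Introduction

A kernel discriminant rule with bandwidth matrix $H$ assigns $x$ to the class
$$\delta_H(x)=\arg\max_c\sum_{i:Y_i=c}K\{H^{-1/2}(x-X_i)\}.$$
Ghosh [1] argued that $H$ should vary with $x$, and that it should be chosen for the decision rather than for estimating the densities. He selected the bandwidth giving the most significant difference between classes at $x$, and stated a consistency theorem. This leaves a quantitative question: how close can one come to the best bandwidth *function*, when the smoothness and the overlap of the classes both change from place to place?

Rules that examine one query at a time, such as [2]–[4], have guarantees with a logarithmic loss, usually regarded as the price of local adaptation. For a single global choice among $L$ classifiers there is no such loss. Following Tsybakov [5], Lecué [6] found the optimal regret in terms of $\log L$, the margin and the excess error of the best candidate.

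Oracle inequalities for classification trees [7]–[10] allow an unknown partition, but they measure the noise once for the whole space, if at all. Sleeping-expert methods give region-specific guarantees [11]–[13]. The closest result is that of Sun, Chzhen, Ganassali and Stoltz [14], who obtain fast rates under a separate noise condition in each region of a family $\mathcal G$. They allow overlapping regions, but pay $\log L+\log|\mathcal G|+\log\log n$ in each one. For dyadic cells down to volume $1/n$, this is again a logarithm of $n$.

We show that for dyadic partitions the logarithm can be removed from the total error.

- **Upper bound.** One classifier competes with every cellwise choice of candidates, with leading constant one, for every distribution and any number of classes (Theorem 1).
- **Lower bound.** Its remainder is the minimax regret of a statistician who is given the partition and lower bounds on the margins (Theorem 2).
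- **Limits.** Neither a distance-based rule nor a regret bound valid for arbitrary sequences can deliver this result (Theorem 3).

Proofs of the theorems are in the Appendix.

## II. Case-Specific Choice Among Classifiers

Let $(X,Y)$ take values in $[0,1)^d\times\{1,\dots,J\}$, with $J\ge2$. An increasing transformation of each coordinate brings any problem on $\mathbb R^d$ to this form. Let $\mu$ be the law of $X$, and $p_c(x)=P(Y=c\mid X=x)$. The *margin* $M(x)$ is the difference between the two largest posteriors. For a classifier $f$ and a set $Q$, put
$$\Delta(f)=P\{f(X)\ne Y\},\qquad e_Q(f)=\int_Q\{\max_c p_c(x)-p_{f(x)}(x)\}\,d\mu .$$

We are given a finite or countable *library* of classifiers $\delta_1,\delta_2,\dots$, with code lengths $\ell_j\ge1$ satisfying $\sum_j e^{-\ell_j}\le1$. We also have $n\ge2$ independent copies of $(X,Y)$, on which the library does not depend.

A *tree partition* $\mathcal T$ is obtained by finitely many successive cuts of a cell into $\{x_k<z\}$ and $\{x_k\ge z\}$. It is *dyadic* if each cut bisects a side of its cell. The coordinate $k$ is free, so cells may be elongated. A *patchwork* on $\mathcal T$ is a classifier equal to some $\delta_{j_Q}$ on each $Q\in\mathcal T$. The cost of a cell will be
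$$\rho_Q(\ell,e)=\min\Big\{\mu(Q),\ \inf_{0<t\le\gamma\le1}\Big[\frac{\ell}{nt}+\frac t\gamma\Big(e+\int_Q(\gamma-M)_+\,d\mu\Big)\Big]\Big\}.\tag{1}$$
Taking $\gamma=1$, or $t=\gamma$, gives respectively
$$\rho_Q(\ell,e)\le3\sqrt{\ell\mu(Q)/n}\ \text{ if }e\le\mu(Q),\qquad \rho_Q(\ell,0)\le\frac{\ell}{n\gamma}\ \text{ if }M\ge\gamma\text{ on }Q.\tag{2}$$

Our method eliminates classes at successive *levels* $t=1,\frac12,\frac14,\dots$, where level $t$ looks for posterior differences of order $t$. One unit of description length at that level costs about $1/(nt)$ in error, so it is expensive to locate a noisy cell in the full tree. We therefore describe partitions only through a thin sample of the cases that a pilot classifier has not already settled. Clearly separated regions then drop out of the description.

The multiplicative update below comes from [15], the use of a stationary distribution from [16], and the weighting of trees from [17]. The leave-one-out bound for boxes in the proof is of the kind used in [18].

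The procedure has stages $i=0,\dots,I$. Stage $i$ uses $2m$ fresh observations, where $m=2^i$, and $I$ is as large as the sample permits. Thus $2^I>n/8$. Each stage receives a *pilot*, consisting of a class $\psi(x)$ and a confidence $\lambda(x)$ that is a level or zero. Initially $\psi\equiv1$ and $\lambda\equiv0$. Put $b=J+1$, and let $\varepsilon$ be the largest power of $1/2$ not exceeding $1/(5600\,dJ^4)$.

**1) Marks.** Let $X'_1,\dots,X'_m$ be the first $m$ feature vectors of the stage, and $W_t=\{\lambda\le t\}$. The *marks* of level $t$ are the $X'_r\in W_t$ with $r\le mt^2$, counted with multiplicity. They increase with $t$. A level is *active* if it has a mark, so only finitely many levels are active.

**2) Sketches.** At an active level, a *sketch* is a binary tree that recursively splits the marks into nonempty groups by axis-parallel cuts. It records the coordinates and the groups, but not the thresholds. It is *dyadic* if each split is at the midpoint of the shortest dyadic interval containing that coordinate of the group.

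Each terminal group $U$ has a label $0$, $(j,1)$ or $(j,2)$. Let $\ell(U)=0$ for label $0$, and $\ell(U)=\ell_j$ otherwise. The weight of the sketch is
$$\pi=\prod_U\frac{e^{-\ell(U)}}{100d}\cdot\Big[\prod_U\frac1{|U|(|U|+1)}+\mathbf 1\{\text{the sketch is dyadic}\}\Big].$$
Let $\operatorname{box}(U)$ be the smallest closed axis-parallel box containing $U$, and let $U'$ consist of the marks of level $t/2$ in $U$. The sketch defines
$$E=W_t\cap\bigcup_{\text{label}\ne0}\operatorname{box}(U),\qquad E'=W_{t/2}\cap\bigcup_{\text{labels }(j,2)}\operatorname{box}(U').$$
The boxes of different groups are disjoint. On $E$, put $\phi=\delta_j$ in the box whose label contains $j$.

**3) Rounds.** Each of the other $m$ observations $(x,y)$ gives one round. Start with $S_2=\{1,\dots,J\}$. Level $t$ receives $S=S_{2t}$ and returns a nonempty subset $A=S_t\subseteq S$. An inactive level returns $S$. Write $S_0$ for the final set.

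Each sketch owns three *bets*, each with initial capital $\pi$. Given $(x,S,A)$, a bet may *fire*, proposing a replacement $A'$ with stake $w$:

| Bet | Fires when | $A'$ | $w$ |
|---|---|---|---|
| 1 | $x\in E$ and $\phi(x)\in S\setminus A$ | $A\cup\{\phi(x)\}$ | $\lvert A\rvert+1$ |
| 2 | $x\in E\setminus E'$, $\phi(x)\in A$ and $\lvert A\rvert>1$ | $\{\phi(x)\}$ | $1$ |
| 3 | $A\ne S$, and either $x\notin E$ or $\phi(x)\notin S$ | $S$ | $1$ |

Form a continuous-time Markov chain on the nonempty subsets of $S$. Its rate from $A$ to $A'$ is the sum of capital times stake over the level-$t$ bets making that proposal. Without looking at $y$, draw $A$ from a stationary law of this chain, say the one of least Euclidean norm. Define
$$v_t(A)=\frac{\mathbf 1\{y\in A\}}{|A|}+t|A|+bt\,\mathbf 1\{\lambda(x)=t,\ A=\{\psi(x)\}\}.\tag{3}$$
A bet that fires gains $\Gamma=w\{v_t(A')-v_t(A)\}$, and any other bet has $\Gamma=0$. Its capital is multiplied by $1+t\Gamma/(18J^2)$.

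**4) Output.** Choose a round uniformly and freeze the capitals held at its start. Fix fresh random seeds for all draws, so that the sets $S_t(x)$ become functions of $x$. The classifier of the stage is a uniformly drawn element of $S_0(x)$.

If $S_0(x)$ is a singleton, the next pilot takes $\psi(x)$ to be its element and $\lambda(x)=\varepsilon\max\{t:|S_t(x)|=1\}$. Otherwise it takes $\psi(x)=1$ and $\lambda(x)=0$.

The final classifier $\delta^*$ is that of stage $i$, chosen with probability proportional to $4^i$. Expectations below include this randomization.

**Theorem 1:** *There is a constant $C=O(d^2J^9)$ with the following properties, for every distribution and every library.*

*(i) For every patchwork $f$ on a dyadic partition $\mathcal T$,*
$$\mathbb E\,\Delta(\delta^*)\le\Delta(f)+C\sum_{Q\in\mathcal T}\rho_Q\big(\ell_{j_Q},e_Q(f)\big).$$

*(ii) The same holds for every tree partition, if $\ell$ inside the infimum in (1) is replaced by $\ell+\log\{1+n\mu(Q)t^2\}$.*

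For example, suppose that the Bayes rule is constant on $r$ noiseless dyadic cells and on one cell with margin $\gamma$. With the constant classifiers as the library, the excess error is $O(r/n+1/(n\gamma))$. For $r=n^{1/3}$ and $\gamma=n^{-1/3}$, this is $O(n^{-2/3})$. Both the worst-margin bound $r/(n\gamma)$ and the margin-free bound $\sqrt{r/n}$ give only $n^{-1/3}$.

## III. Results on Optimality

### A. Comparison With a Known Partition

**Theorem 2:** *Fix a nonatomic $\mu$, a finite measurable partition $\mathcal T$, a measurable $M_0$ with values in $[0,1]$, an integer $\ell\ge1$, and numbers $e_Q\in[0,\mu(Q)]$. Let $\rho_Q^0$ be $\rho_Q(\ell,e_Q)$ with $M_0$ in place of $M$.*

*There is a library of $2^\ell$ classifiers with the following property. For every learning rule $\hat\delta$, there are a distribution with marginal $\mu$ and margin $M\ge M_0$, and a patchwork $f$ on $\mathcal T$ with $e_Q(f)\le e_Q$ for all $Q$, such that*
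$$\mathbb E\,\Delta(\hat\delta)\ge\Delta(f)+\frac1{65}\sum_{Q\in\mathcal T}\rho^0_Q .$$

The rule $\hat\delta$ may depend on $\mu$, $\mathcal T$, $M_0$ and the $e_Q$. Since (1) is nondecreasing in $e$ and nonincreasing in $M$, Theorem 1 with $\ell_j=\ell$ gives the matching upper bound for every dyadic $\mathcal T$. Hence $\delta^*$ is minimax up to a constant in all these problems at once, with the worst case taken over libraries of the given size.

### B. Settings That Require a Logarithm

Call a rule *radial* if its decision at $x$ depends only on $x$, the pairs $(\|X_i-x\|,Y_i)$ and independent randomness. Once the metric is fixed, the spherical-kernel rule of [1] and the rule of [4] are radial.

In the *sequential setting*, the points $x_1,\dots,x_n$ are fixed but revealed one at a time. Their labels are independent with posteriors $p_c(x_r)$, and each label is predicted before it is revealed. Errors are averaged over the rounds, and $\mu$ is the empirical law of the points.

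**Theorem 3:** *Let $J=2$, let the library consist of the two constant classifiers, and let $n$ be sufficiently large. In each setting below, every rule has an instance in which a patchwork on some $\mathcal T$ is a Bayes rule, and the expected excess error is at least*
$$\frac{\log n}{576}\sum_{Q\in\mathcal T}\rho_Q(1,0).$$

*(a) $d=1$, the data are i.i.d., and $\mathcal T$ may have arbitrary cuts.*

*(b) $d=2$, the data are i.i.d., $\mathcal T$ is dyadic, and the rule is radial.*

*(c) $d=1$, $\mathcal T$ is dyadic, and the setting is sequential.*

Part (a) is an instance of a phenomenon identified by Massart and Nédélec [19]. It shows that the extra term in Theorem 1(ii) cannot be deleted. Part (b) shows that no recalibration of a distance-based p-value can achieve Theorem 1(i). Part (c) shows that its analogue for arbitrary sequences is false.

## IV. More on Case-Specific Smoothing

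Train kernel rules for $L\ge2$ bandwidth matrices on a separate sample, and give each the length $\ell=\log(2L)$. Add the $J$ constant classifiers, each with length $\log(2J)$. We use this library in both corollaries.

**Corollary 1:** *Let $H(\cdot)$ be a fixed function with values among these matrices, constant on the cells of a dyadic partition. Put $f(x)=\delta_{H(x)}(x)$, $k_Q=n\mu(Q)$ and $\bar e_Q=\mathbb E\,e_Q(f)/\mu(Q)$, omitting null cells. Suppose that $P(M(X)\le u\mid X\in Q)\le c_0u^{\alpha_Q}$ for $0<u\le1$, where $\alpha_Q\ge0$. Then*
$$\mathbb E\Delta(\delta^*)\le\mathbb E\Delta(f)+C(2+c_0)\sum_Q\mu(Q)\max\Big\{\Big(\frac{\ell\,\bar e_Q^{\,\alpha_Q/(1+\alpha_Q)}}{k_Q}\Big)^{1/2},\ \Big(\frac{\ell}{k_Q}\Big)^{\frac{1+\alpha_Q}{2+\alpha_Q}}\Big\}.$$

*Proof:* Apply Theorem 1 conditionally on the separate sample, and use the concavity of (1) in $e$. If $k_Q<\ell$, use $\rho_Q\le\mu(Q)$. Otherwise, dropping subscripts, take $\gamma=\max\{\bar e^{1/(1+\alpha)},(\ell/k)^{1/(2+\alpha)}\}$ and $t=\{\ell/(k\gamma^\alpha)\}^{1/2}\le\gamma$. The bracket in (1) is then at most $(2+c_0)\mu(Q)(\ell\gamma^\alpha/k)^{1/2}$. ∎

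For one cell and two classes, this is the aggregation rate of [6]. Here each unknown cell contributes that rate with its own sample size and exponent.

The constant classifiers give a second consequence, a comparison with ideal local averaging.

**Corollary 2:** *Suppose that on each cell of a dyadic partition every $p_c$ oscillates by at most $\max\{k_Q^{-1/2},\frac14\inf_QM\}$. Put $k(x)=k_Q$ on $Q$. Then, for a constant $C'$ depending only on $d$ and $J$,*
$$\mathbb E\Delta(\delta^*)-\inf_f\Delta(f)\le C'\int\frac{d\mu}{\sqrt k+kM}.$$

*Proof:* On $Q$, use a class that is best at one of its points, and let $\gamma=\inf_QM$. If $\gamma\ge4k_Q^{-1/2}$, that class is best throughout $Q$, and $\sqrt k+kM\le2k\gamma$. Apply the second bound in (2). Otherwise $e_Q\le2\mu(Q)k_Q^{-1/2}$ and $\sqrt k+kM\le7\sqrt k$. Apply the first bound in (2). ∎

This quantifies the distinction drawn in [1]. A window for estimating the posteriors is chosen to have oscillation of order $k^{-1/2}$. A window for classification may also oscillate by a fixed fraction of the margin.

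For instance, suppose that $\mu$ has a density bounded above and away from zero, and that the posteriors are Hölder of order $\beta\le1$. Suppose also that $P(M(X)\le u)\le c_0u^\alpha$, with $\alpha<1+d/\beta$, and put $r=n^{-\beta/(2\beta+d)}$. The maximal dyadic cubes satisfying the hypothesis have sides at least a constant times $\max\{r,M(x)\}^{1/\beta}$. The integrand is therefore $O(r\min\{1,(r/M)^{1+d/\beta}\})$, and the excess error is $O(r^{1+\alpha})$. This is the rate of Audibert and Tsybakov [20], without the logarithm in the locally adaptive bound of [3].

### A. Computational Issues

For fixed $d$ and $J$ and a finite library, $\delta^*$ needs a number of arithmetic operations and library evaluations that is polynomial in $n$ and the library size.

Each of the two terms in $\pi$ is a product over terminal groups. The accumulated multiplier of Bet 1 or Bet 2 is also such a product, because the boxes are disjoint. The same is true of Bet 3 after division by the multiplier for $E=\emptyset$. Every group consists of the marks in some box, so there are at most $m^{2d}$ groups. Sums of capitals can thus be computed by recursion over groups. The same recursion, restricted by the label of the box containing $x$, gives the transition rates.

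## V. Concluding Remarks

When the preferred smoothing parameter is constant on dyadic cells, finding the cells and their noise levels costs only a constant factor beyond choosing the parameter within known cells. By Theorem 3(b), this requires more information than the labeled distances to each query.

The guarantee concerns the expected total error, not the error in each separate cell. The classifier $\delta^*$ is an aggregate and need not equal any single $\delta_{H(x)}(x)$. Its constants were chosen to simplify the proof, and we make no claim about its performance on small data sets.

## Appendix

### A. Proof of Theorem 1

Fix the patchwork $f$, and declare each cell *kept* or *dropped*. For a kept cell, fix $\gamma_Q\in(0,1]$ and a level $t_Q\le\gamma_Q/(4J)$. For a dropped cell, put $t_Q=2$. Let $\ell_Q=\ell_{j_Q}$ in case (i), and $\ell_Q=\ell_{j_Q}+\log\{1+n\mu(Q)t_Q^2\}$ in case (ii). Define
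$$M_f(x)=p_{f(x)}(x)-\max_{c\ne f(x)}p_c(x),\qquad N_Q=\int_Q(\gamma_Q-M_f)_+\,d\mu,$$
$$K=\sum_{\rm kept}\frac{\ell_Q}{t_Q},\qquad V=\sum_{\rm kept}\frac{t_Q}{\gamma_Q}N_Q+\sum_{\rm dropped}\mu(Q).$$
We bound the regret by a multiple of $K/n+V$, and choose the parameters at the end.

In Steps 1–5 the stage is fixed. Expectations refer to a uniformly chosen round $(X,Y)$ and average over all randomness, including the pilot. We write $Q$ for the cell containing $X$ and suppress the argument $X$. Put $p(A)=|A|^{-1}\sum_{c\in A}p_c$. The expected regret of the stage against $f$ is $R=\mathbb E\{p_f-p(S_0)\}$. The *defect* of its pilot is
$$\chi=\max(\lambda,\varepsilon t_Q)\,\mathbf 1\{\psi\ne f\text{ or }\lambda<\varepsilon t_Q\},\qquad D=\mathbb E\chi .$$

**Step 1: No bet gains much.** For sketches with $r$ terminal groups, there are at most $(4d)^r$ choices of tree shape and coordinates. These determine the groups of a dyadic sketch. Together with the terminal sizes, they determine the groups of any sketch. The label weights sum to at most $3$ per group, and $\sum_{k\ge1}1/\{k(k+1)\}=1$. The total initial capital at a level is therefore at most $3\cdot2\sum_{r\ge1}(12/100)^r<1$.

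If $q$ is stationary for the rates $r(A,A')$, then
$$\sum_{A,A'}q(A)r(A,A')\{v(A')-v(A)\}=0$$
for every function $v$. Given the pilot and the marks, the total capital at each level thus has constant expectation.

Inspection of (3) gives $|\Gamma|\le2J+1\le3J$. Here we use that, for Bet 1, the last term of (3) can contribute only when $w=2$. Put $\eta=t/(18J^2)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, a firing bet satisfies $\log(1+\eta\Gamma)\ge\eta(\Gamma-t/2)$.

Consider a bet selected using only the pilot and the marks. By Jensen's inequality, the expected logarithm of its final capital is at most zero. Hence
$$\mathbb E[(\Gamma-t/2)\mathbf 1\{\text{it fires}\}]\le\frac{18J^2}{mt}\,\mathbb E\log(1/\pi),\tag{4}$$
where both integrands are zero when the level is inactive. Given $X$ and the past, the sets $S_t$ are independent of $Y$. From now on we may therefore replace the first term of (3) by $p(A)$.

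**Step 2: The true sketches are cheap.** Restrict the tree of $\mathcal T$ to the marks of level $t$, deleting cuts with no marks on one side. Label the group in $Q$ by $0$, $(j_Q,1)$ or $(j_Q,2)$ according as $t_Q>t$, $t_Q=t$ or $t_Q<t$. Call this the *true sketch*. In case (i) it is dyadic, because a dyadic interval with marks in both halves is the shortest one containing them.

Let $n_{Q,t}$ be the number of level-$t$ marks in $Q$, and let $\kappa=\log(100d)$. The true sketch has
$$\log(1/\pi)\le L_t:=\sum_{Q:\,n_{Q,t}>0}\big[\kappa+\ell_{j_Q}\mathbf 1\{t_Q\le t\}+2\log(1+n_{Q,t})\big],$$
with the last term omitted in case (i). Also,
$$\mathbb E\,n_{Q,t}\le mt^2P(X\in Q,\ \lambda\le t).$$
We split $\sum_t\mathbb EL_t/(mt)$ into three contributions.

- *A kept cell at levels $t=2^k\varepsilon t_Q$, $k\ge0$.* By Jensen's inequality, its expected term in $L_t$ is at most $\kappa+2\ell_Q+4k\log2$. Summing over $k$ contributes at most $5\kappa\ell_Q/(\varepsilon mt_Q)$.
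- *A kept cell at levels $t<\varepsilon t_Q$.* Its term is at most $(\kappa+2)n_{Q,t}$. These levels contribute at most $(\kappa+2)\varepsilon t_QP(X\in Q,\lambda<\varepsilon t_Q)$. The sum over cells is at most $(\kappa+2)D$.
- *A dropped cell.* The bound $(\kappa+2)n_{Q,t}$ holds at every level, and contributes at most $2(\kappa+2)\mu(Q)$.

Consequently,
$$\Lambda:=18J^2\sum_t\frac{\mathbb EL_t}{mt}\le90J^2\kappa\Big(\frac K{\varepsilon m}+D+V\Big).\tag{5}$$

**Step 3: The boxes miss few points.** Let $Q_t\subseteq Q$ be the box of the level-$t$ marks in $Q$, which is empty if there are none. Let $\tau$ be the smallest level $t\ge\max(t_Q,\lambda)$ with $X\in Q_t$, and put $\tau=2$ if there is none. Since $Q_t$ increases with $t$, the true sketch satisfies
$$E=\{\tau\le t\},\qquad E\setminus E'=\{\tau=t\},\qquad\phi=f\text{ on }E.$$

Call $X$ *late* if $\tau>\max(t_Q,\lambda)$. Then $X\in(W_t\cap Q)\setminus Q_t$ for $t=\tau/2\ge t_Q$.

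Given the pilot, $X$ and $X'_1,\dots,X'_{\lfloor mt^2\rfloor}$ are exchangeable. Among those lying in a fixed $W_t\cap Q$, at most $2d$ lie outside the box of the others, since each such point is the unique maximum or minimum of some coordinate. Thus $P\{X\in(W_t\cap Q)\setminus Q_t\}\le2d/(mt^2)$, and
$$\mathbb E[\tau\mathbf 1_{\rm late}]\le\sum_{\rm kept}\ \sum_{t\ge t_Q}2t\,\frac{2d}{mt^2}\le\frac{8dK}m.\tag{6}$$

**Step 4: Accounting in one round.** Let $\sigma$ be the level at which $f$ is eliminated, with $\sigma=0$ if it survives. Put $u=\max(\sigma,\tau)$. The event $B=\{S_\tau\ne\{f\}\}$ is the disjoint union of
$$F=\{\sigma\ge\tau\}\quad\text{and}\quad G=\{f\in S_\tau,\ |S_\tau|>1\}.$$
Let $G_Q=G\cap\{X\in Q,\ \tau=t_Q\}$. Let $Z$ be the sum of $\Gamma-t/2$ over all firing bets of the true sketches at all levels. We claim that
$$Z\ge p_f-p(S_0)+u\mathbf 1_B-b^2\big(\chi+\tau\mathbf 1_{\rm late}+t_Q\mathbf 1_{G_Q}\big).\tag{7}$$

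Outside $B$, none of these bets fires and $S_0=\{f\}$, so (7) holds. On $B$, first ignore the pilot term in (3).

- On $F$, Bet 1 fires at level $\sigma=u$. It contributes at least $p_f-p(S_u)+u$.
- On $G$, Bet 2 fires at level $\tau=u$. It contributes at least $p_f-p(S_u)-J\tau$. If $\tau=2$, there is no such bet, but this expression is negative and remains a lower bound.
- Bet 3 fires exactly at the levels $t<u$ where the set changes. It contributes at least $p(S_{2t})-p(S_t)$. These terms sum to $p(S_u)-p(S_0)$.

No other true bet fires. The total is at least $p_f-p(S_0)+u-b\tau\mathbf 1_G$.

The pilot term occurs only at level $\lambda$, where at most one true bet fires. It always contributes at least $-Jb\lambda$. Note that $b+Jb=b^2$, and that $\chi\ge\lambda$ when $\psi\ne f$. There are three cases.

- *On $F$.* If $\psi\ne f$, the loss is at most $Jb\chi$. If $\psi=f$, every firing bet has $f\notin A$, so the pilot contribution is nonnegative.
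- *On $G$ with $\tau=\lambda$.* If $\psi=f$, Bet 2 receives $b\tau$, which cancels $-b\tau$. Otherwise the two losses total at most $b^2\chi$.
- *On $G$ with $\tau>\lambda$.* The two losses total at most $b^2\tau$, and either $X$ is late or $\tau=t_Q$.

This proves (7). By (4), $\mathbb EZ\le3\Lambda$. Together with (6), this gives
$$R+\mathbb E[u\mathbf 1_B]\le3\Lambda+b^2\Big(D+\frac{8dK}m+\sum_Qt_QP(G_Q)\Big).\tag{8}$$

**Step 5: Few cases remain undecided.** Let $\mathcal A$ be a deterministic set of kept cells. At level $t$, relabel the true sketch: use $(j_Q,1)$ if $Q\in\mathcal A$ and $t_Q=t$, and use $0$ otherwise. This does not decrease its weight.

Bet 2 of this sketch fires exactly on the events $G_Q$ with $Q\in\mathcal A$ and $t_Q=t$. Its pilot contribution is nonnegative. At least half the elements of $S_\tau$ differ from $f$, so
$$\Gamma-t/2\ge\gamma_Q/2-(\gamma_Q-M_f)_+-Jt_Q\ge\gamma_Q/4-(\gamma_Q-M_f)_+ .$$
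Summing (4) over the levels gives
$$\sum_{Q\in\mathcal A}\{\gamma_QP(G_Q)/4-N_Q\}\le\Lambda.$$
Choose $\mathcal A$ to be the cells whose summand is positive. Since $4t_Q/\gamma_Q\le1$, and dropped cells have $t_QP(G_Q)\le2\mu(Q)$, we obtain
$$\sum_Qt_QP(G_Q)\le4V+\Lambda.\tag{9}$$

**Step 6: The defects telescope.** For a fresh $X$, the frozen sets have the same joint law with the pilot and the marks as the sets of a uniformly chosen round.

Outside $B$, the next pilot has class $f$ and confidence at least $\varepsilon\tau\ge\varepsilon t_Q$, so its defect is zero. On $B$, no singleton occurs above level $u$, and $t_Q\le u$, so its defect is at most $\varepsilon u$. Indexing by stage, $D_{i+1}\le\varepsilon\,\mathbb E[u\mathbf 1_B]$.

Combine this with (5), (8) and (9), using $3+b^2\le3J^2$ and $\kappa\le5d$. With $c_1=1400\,dJ^4$,
$$R_i+\frac{D_{i+1}}\varepsilon\le c_1\Big(D_i+\frac K{\varepsilon2^i}+V\Big).$$
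Multiply by $4^i$ and sum over $i$. Since $1/\varepsilon\ge4c_1$, every defect on the right except $D_0$ is absorbed on the left. Moreover, $D_0=\varepsilon\sum_Qt_Q\mu(Q)\le K+V$. Dividing by $\sum_i4^i$ and using $2^I>n/8$ yields
$$\mathbb E\Delta(\delta^*)-\Delta(f)\le\frac{24c_1}{\varepsilon}\,\frac Kn+2c_1V.\tag{10}$$

It remains to choose the parameters. Drop the cells for which the minimum in (1) equals $\mu(Q)$. In every other cell, take any admissible pair $(t,\gamma)$, put $\gamma_Q=\gamma$, and choose the level $t_Q\in(t/(8J),\,t/(4J)]$.

Where $f$ is a best class, $M_f=M$. Elsewhere $-M_f=\max_cp_c-p_f\ge M$. Therefore
$$N_Q\le2e_Q(f)+\int_Q(\gamma-M)_+\,d\mu .$$
Substituting in (10) and taking infima proves both parts, with $C=O(Jc_1/\varepsilon)=O(d^2J^9)$. ∎

### B. Proof of Theorem 2

**A hard subset of each cell.** Ignore null cells. For a cell $Q$, let $M^*$ be the right-continuous nondecreasing rearrangement of $M_0$ on $[0,\mu(Q))$. Put
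$$\theta(s)=\min\{1,\sqrt{\ell/(2ns)}\},\qquad \Psi(s)=\int_0^s\{M^*(v)-\theta(s)\}_+\,dv .$$
The function $\Psi$ is continuous and vanishes for $s\le\ell/(2n)$. Let $s=s_Q$ be the largest number in $(0,\mu(Q)]$ with $\Psi(s)\le e_Q$, and let $\theta=\theta_Q=\theta(s)$. We claim that $\rho^0_Q\le4\theta s$.

This is clear if $s=\mu(Q)$ and $\theta=1$. Otherwise $\ell/n=2\theta^2s$. Take $\gamma=1$ if $s=\mu(Q)$, and $\gamma=M^*(s)$ if $s<\mu(Q)$. In the second case, maximality gives $\Psi(s)=e_Q$. It also gives $\gamma\ge\theta$, since otherwise $\Psi$ would vanish just to the right of $s$. In both cases,
$$e_Q\le\gamma s,\qquad\int_Q(\gamma-M_0)_+\,d\mu\le\gamma s.$$
Taking $t=\theta$ in (1) proves the claim.

**A hypercube of distributions.** We use Assouad's method [21]. In each $Q$, choose a set of mass $s_Q$ on which $M_0$ is smallest, and divide it into $\ell$ parts of equal mass. For each sign vector in $\{\pm1\}^\ell$, put one classifier in the library. It assigns the $k$th part of every cell to class 1 or 2 according to the $k$th sign, and assigns all other points to class 1.

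Only classes 1 and 2 will occur; write $g=p_1-p_2$. For an array of signs $\omega=(\omega_{Q,k})$, let $P_\omega$ have $g=\omega_{Q,k}\theta_Q$ on the corresponding part, and $g=1$ elsewhere. Its Bayes rule $f_\omega$ is a patchwork.

Changing one sign gives Hellinger affinity at least $1-\theta_Q^2s_Q/\ell\ge1-1/(2n)$. For $n$ observations the affinity is at least $1/2$. The two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$. Each error costs at least $\theta_Q$. For uniform $\omega$, the average regret against $f_\omega$ is therefore at least
$$\frac1{16}\sum_Q\theta_Qs_Q\ge\frac1{64}\sum_Q\rho_Q^0.\tag{11}$$

**Enforcing the margin.** Cut every part into pieces of mass at most $\zeta$, and give each piece an independent uniform variable $\xi$ on $[0,1]$. On a piece, put $h=\max(M_0,\theta_Q)$ and redefine
$$g(x)=\begin{cases}\omega_{Q,k}\,h(x),&\xi\le\{1+\theta_Q/h(x)\}/2,\\-\omega_{Q,k}\,h(x),&\text{otherwise.}\end{cases}$$
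Now $M\ge M_0$, and the mean of $g(x)$ over $\xi$ is still $\omega_{Q,k}\theta_Q$.

The variable $e_Q(f_\omega)$ has mean $\Psi(s_Q)/2\le e_Q/2$ and variance at most $\zeta$. It vanishes if $e_Q=0$. Hence all the constraints $e_Q(f_\omega)\le e_Q$ hold with probability tending to one as $\zeta\to0$.

Except with probability $(n+1)^2\zeta$, no two of the training and test points share a piece. On this event, averaging over the $\xi$ gives their labels the same conditional law as under $P_\omega$. The average regret thus converges to the one bounded in (11). Regrets are bounded by one, so for small $\zeta$ some realization satisfies all the constraints and has regret at least $\sum_Q\rho_Q^0/65$. ∎

### C. Proof of Theorem 3

Take an odd $N\in[\sqrt n,\sqrt n+2]$ and put $\gamma^2=N\log N/(24n)$. For large $n$, we have $\gamma\le1/4$ and $N\ge256$. Again write $g=p_1-p_2$. The Kullback–Leibler divergence between labels with $g=-\gamma$ and $g=\gamma$ is at most $3\gamma^2$.

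In each setting we construct $N$ disjoint sites, each of mass at least $1/(2N)$, and instances $P_0,\dots,P_N$ with the following properties.

1. Under $P_0$, $g\equiv\gamma$. Under $P_i$, $g=-\gamma$ at site $i$.
2. The information available for a decision at site $i$ has divergence at most $3n\gamma^2/N=(\log N)/8$ from $P_i$ to $P_0$.
3. Each instance has a Bayes patchwork with $\sum_Q\rho_Q(1,0)\le3/(n\gamma)$.

These properties suffice. Let $A_i$ be the event that a random case from site $i$ is assigned to class 2. If $P_0(A_i)>N^{-1/2}$ for all $i$, the excess error under $P_0$ is at least $\gamma/(2\sqrt N)$. Otherwise, for some $i$, data processing gives
$$\tfrac18\log N\ge\tfrac12P_i(A_i)\log N-\log2,$$
so $P_i(A_i)\le1/2$. In either case, some instance has excess error at least $\gamma/(4N)=\log N/(96n\gamma)$. Property 3 then gives the theorem. For $P_0$, Property 3 always holds with a single cell.

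**(a)** Take $\mu$ uniform, and let the sites be $N$ equal intervals. Under $P_i$, change $g$ only on site $i$. Three cells suffice.

**(b)** Take $\mu$ uniform on equally spaced points $z_1,\dots,z_N$ of the circle with center $(\frac12,\frac12)$ and radius $\frac14$. Under $P_i$, put $g(z_{i\pm k})=\gamma\pm\frac12$ for $1\le k\le(N-1)/2$, with indices modulo $N$.

The points $z_{i+k}$ and $z_{i-k}$ are equidistant from $z_i$, and their values of $g$ average to $\gamma$. The labeled distances from $z_i$ therefore differ in law from those under $P_0$ only at distance zero. This gives Property 2.

For Property 3, recursively quarter each dyadic square that contains atoms from at least two of three groups: $\{z_i\}$ and the two arcs. Such a square lies within a constant times its side length of $z_i$ or of its antipode. There are $O(1)$ such squares of each size, and none with side below a constant times $1/N$. We obtain $O(\log N)$ cells. All except the cell of $z_i$ have margin at least $1/4$ on the support. The total cost is $1/(n\gamma)+O(\log N/n)\le3/(n\gamma)$.

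**(c)** Under $P_0$, present $N$ successive blocks of $\lfloor n/N\rfloor$ rounds, with block $i$ at the point $2^{i-N-1}$. Place any remaining rounds at $0$. The blocks are the sites.

Under $P_i$, follow this sequence through block $i$ and place all later rounds at $0$. Change $g$ only at the point of block $i$. Up to the end of that block, only its labels differ in law from $P_0$, which gives Property 2. A dyadic partition can have $[0,2^{i-N-1})$ and $[2^{i-N-1},2^{i-N})$ as its only cells of positive mass. Its cost is at most $2/(n\gamma)$. ∎

## References

[1] A. K. Ghosh, "Kernel discriminant analysis using case-specific smoothing parameters," *IEEE Trans. Syst., Man, Cybern. B*, vol. 38, 2008.

[2] D. Belomestny and V. Spokoiny, "Spatial aggregation of local likelihood estimates with applications to classification," *Ann. Stat.*, vol. 35, pp. 2287–2311, 2007.

[3] N. Puchkin and V. Spokoiny, "An adaptive multiclass nearest neighbor classifier," arXiv:1804.02756.

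[4] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran, "An adaptive nearest neighbor rule for classification," in *Proc. NeurIPS*, 2019.

[5] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Stat.*, vol. 32, pp. 135–166, 2004.

[6] G. Lecué, "Optimal oracle inequality for aggregation of classifiers under low noise condition," in *Proc. COLT*, 2006.

[7] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1335–1353, 2006.

[8] G. Blanchard, C. Schäfer, Y. Rozenholc, and K.-R. Müller, "Optimal dyadic decision trees," *Mach. Learn.*, vol. 66, 2007.

[9] P. Binev, A. Cohen, W. Dahmen, and R. DeVore, "Classification algorithms using adaptive partitioning," *Ann. Stat.*, vol. 42, pp. 2141–2163, 2014.

[10] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.

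[11] H. Luo and R. E. Schapire, "Achieving all with no parameters: AdaNormalHedge," in *Proc. COLT*, 2015.

[12] I. Kuzborskij and N. Cesa-Bianchi, "Locally-adaptive nonparametric online learning," in *Proc. NeurIPS*, 2020.

[13] C. Tosh and D. Hsu, "Simple and near-optimal algorithms for hidden stratification and multi-group learning," in *Proc. ICML*, 2022.

[14] H. Sun, E. Chzhen, L. Ganassali, and G. Stoltz, "A general condition for fast rates in multi-group learning," arXiv:2610.26198, 2026.

[15] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[16] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

[17] D. P. Helmbold and R. E. Schapire, "Predicting nearly as well as the best pruning of a decision tree," *Mach. Learn.*, vol. 27, 1997.

[18] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

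[19] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Stat.*, vol. 34, 2006.

[20] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Stat.*, vol. 35, pp. 608–633, 2007.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.
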